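\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\tilde{C}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Tight Guarantees for Non-Clairvoyant Scheduling\\ with Multi-Class Classification Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of total completion time on one machine when processing times are known only through a classifier with $K$ classes and its confusion matrix. Dugois, Fagnon and Lucarelli introduced this model together with a non-adaptive algorithm, \textsc{Min-Cost}. They conjectured that it minimizes the maximum regret among deterministic algorithms for every $K$, and showed that adaptivity can improve its expected cost by a factor approaching $4K/(3K+1)$. We determine how far \textsc{Min-Cost} is from optimal under both criteria. For the expected cost, its worst-case ratio against adaptive randomized algorithms is exactly $3K/(2K+1)$. For the regret, the conjecture fails for every $K\ge3$: the ratio is unbounded against adaptive algorithms, and it is $\Theta(K)$, between $K-1$ and $5K-8$, against non-adaptive ones. We also give a randomized non-adaptive algorithm that has optimal regret in its class and is within absolute constants of optimal for the worst-case and expected costs.

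\bigskip\noindent\textbf{Keywords:} Scheduling, Robustness, Confusion Matrix, Regret, Adaptivity Gap
\end{abstract}

\section{Introduction}

A scheduler rarely knows how long a job will take, but it can often sort jobs into rough categories. When a classifier does the sorting, the confusion matrix says how many jobs of each true size have received each label. The scheduler then knows the contents of every category, without knowing which job is which.

Dugois, Fagnon and Lucarelli~\cite{DFL} turned this situation into a robust version of $1||\sum C_j$. Each predicted class is a queue with known contents and unknown order, and an algorithm decides how to interleave the queues. Their central result concerns \textsc{Min-Cost}, which runs whole queues by non-decreasing average processing time. This rule minimizes the worst-case cost. It also minimizes the expected cost among non-adaptive algorithms and, for two classes, the maximum regret among deterministic algorithms.

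Two questions remain. Does the regret guarantee extend to more classes, as conjectured in~\cite{DFL}? And how much can an algorithm gain by looking at the jobs it has already run? For the expected cost, \cite{DFL} gives a lower bound on this gain but no upper bound. This paper answers both questions for every number of classes.

\section{Model Definition and Contributions}\label{sec:model}

We work in the model of~\cite{DFL}. There are $n$ jobs and $K\ge2$ classes, with rational processing times $0\le\lambda_1<\dots<\lambda_K$. The processing time, or size, of job $a$ is $p_a$. Jobs run on one machine without preemption, and the cost of a schedule is its sum of completion times.

\medskip\noindent\textbf{Knowledge model.}
The jobs with predicted class $k$ form the queue $\R_k$. The confusion matrix $E=(e_{k\ell})$ is known, where $e_{k\ell}$ counts the jobs of size $\lambda_\ell$ in $\R_k$. We write $n_k=|\R_k|$ and $\bar p_k$ for the average size in $\R_k$. Empty queues are omitted from all sums.

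\medskip\noindent\textbf{Uncertainty model.}
A \emph{scenario} $\sigma$ fixes an order $\sigma_k$ of each queue. We call position $u$ of queue $k$ the \emph{slot} $(k,u)$; it holds job $\sigma_k[u]$. At each step an algorithm selects a queue and runs its first remaining job. The list $r$ of selected queues is a \emph{sequence}, and its cost in scenario $\sigma$ is $\C^r_\sigma$. The benchmark is $\C^*_\sigma=\min_r\C^r_\sigma$. A \emph{non-adaptive} algorithm chooses its sequence in advance, whereas an \emph{adaptive} one may use the sizes of completed jobs. Both may be randomized, with random choices independent of the scenario. \textsc{Min-Cost} ($\MC$) runs the queues one after another by non-decreasing $\bar p_k$.

\medskip\noindent\textbf{Robustness criteria.}
With expectations over the random choices of an algorithm $\A$, the \textsc{Min-Max} criterion is $\max_\sigma\E[\C^\A_\sigma]$, and the \textsc{Min-Max Regret} criterion is
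\[
 \Reg(\A)=\max_\sigma\bigl\{\E[\C^\A_\sigma]-\C^*_\sigma\bigr\}.
\]
The \textsc{Min-Expectation} criterion $\E[\C^\A]$ also averages over a uniformly random scenario. We write $\E[\C^*]$ for the average of $\C^*_\sigma$.

\medskip\noindent\textbf{Internal and cross costs.}
A job contributes its size to its own completion time and to that of every later job. Hence
\begin{equation}\label{eq:split}
 \C^r_\sigma=\sum_k I_k(\sigma)+\sum_{i<j}X_{ij}(r,\sigma).
\end{equation}
The \emph{internal cost} $I_k(\sigma)=\sum_u(n_k-u+1)p_{\sigma_k[u]}$ does not depend on $r$. The \emph{cross cost} $X_{ij}=X_{ji}$ is the sum, over all $(a,b)\in\R_i\times\R_j$, of the size of whichever of $a,b$ runs first. In every scenario, the cross cost of \textsc{Min-Cost} is
\[
 Z_{ij}=n_in_j\min(\bar p_i,\bar p_j).
\]
We put $Z=\sum_{i<j}Z_{ij}$.

\medskip\noindent\textbf{Contributions and organization.}
The table gives the worst-case ratio between \textsc{Min-Cost} and the best competitor of each kind. The new bounds hold whether or not the competitor may randomize.

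\begin{center}\small
\begin{tabular}{llll}
\toprule
Criterion & Competitor & In~\cite{DFL} & This paper\\
\midrule
Regret, $K\ge3$ & non-adaptive & conjectured $1$ (deterministic) & between $K-1$ and $5K-8$\\
Regret, $K\ge3$ & adaptive & conjectured $1$ (deterministic) & unbounded\\
Expectation & adaptive & at least $4K/(3K+1)$ & exactly $3K/(2K+1)$\\
Expectation & knows $\sigma$ & not considered & exactly $3K/(K+2)$\\
\bottomrule
\end{tabular}
\end{center}

After discussing earlier work in Section~\ref{sec:related}, we prove the first row in Section~\ref{sec:na} (Theorems~\ref{th:upper} and~\ref{th:lower}). There we also compute a randomized non-adaptive algorithm of minimum regret (Theorem~\ref{th:lp}). Section~\ref{sec:adaptive} proves the other rows (Theorems~\ref{th:zero} and~\ref{th:gap}) and shows that this randomized algorithm has constant ratios for the two other criteria (Corollary~\ref{cor:all}).

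\section{Related Work}\label{sec:related}

The closest work is~\cite{DFL}, from which we take the model, the formula for the regret of \textsc{Min-Cost}, and the instances used for the lower bound in Theorem~\ref{th:gap}. Its abstract announces non-adaptive optimality for all three criteria. For the regret, this is proved there for $K=2$ and conjectured for larger $K$. Our examples refute the unrestricted statement and are consistent with the binary theorem. For $K=2$, that paper also gives a randomized algorithm, \textsc{Rand-Half}, which mixes three sequences; it gives no lower bound on randomized regret.

In robust optimization with finitely many scenarios, an optimal solution for the average scenario approximates the min-max regret within the number of scenarios~\cite{ABV}. Mastin, Jaillet and Chin~\cite{MJC} extended this to randomized competitors. \textsc{Min-Cost} is such a solution, but here the number of scenarios can be exponential in $n$, whereas the factor in Theorem~\ref{th:upper} is independent of $n$. The same authors compute optimal mixed strategies by linear programming over marginals. Theorem~\ref{th:lp} adapts their idea to our implicitly given scenarios.

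Learning from completed jobs is also studied in Bayesian scheduling, for instance by Hamada and Glazebrook~\cite{HG}. For two classes of exponential jobs with unknown parameters, Marb\'an, Rutten and Vredeveld~\cite{MRV} showed that ordering by expected size loses a factor of at most $2$. Our setting differs in that jobs are drawn without replacement from known, arbitrary multisets.

Several of our tools are classical. Accounting by pairwise delays is standard in non-clairvoyant scheduling~\cite{MPT}. Bounding randomized algorithms through random inputs follows Yao~\cite{Yao}, and studying partial sums through cyclic shifts goes back to Dvoretzky and Motzkin~\cite{DM}. Apart from the polynomial solvability of linear programs, we use one result without proof~\cite[Theorem~4-2]{CMM}: for known chains of jobs, total completion time is minimized by repeatedly running a prefix of smallest average size among all nonempty prefixes of the remaining chains. As in~\cite{DFL}, we call this rule \textsc{Chain-Opt}.

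\section{Non-Adaptive Algorithms for \textsc{Min-Max Regret}}\label{sec:na}

We show that the regret ratio of \textsc{Min-Cost} against non-adaptive algorithms is linear in $K$ (Sections~\ref{sec:upper} and~\ref{sec:lower}). We then give an algorithm that avoids this loss (Section~\ref{sec:lp}).

\subsection{Upper bound for \textsc{Min-Cost}}\label{sec:upper}

\begin{theorem}\label{th:upper}
For every instance and every randomized non-adaptive algorithm $\A$,
\[
 \Reg(\MC)\le(5K-8)\Reg(\A).
\]
In particular, for binary classifiers no such algorithm has less than half the regret of \textsc{Min-Cost}.
\end{theorem}

The proof compares queues with thresholds. For a real number $\rho$, define
\begin{equation}\label{eq:D}
 D_k(\rho)=\min\Bigl\{\sum_{a\in\R_k}(p_a-\rho)^+,\ \sum_{a\in\R_k}(\rho-p_a)^+\Bigr\}
 =n_k\min(\bar p_k,\rho)-\sum_{a\in\R_k}\min(p_a,\rho).
\end{equation}
We first express $\Reg(\MC)$ through these quantities at $O(K)$ thresholds. We then show that, for each threshold, an adversary can force a constant fraction of the corresponding term on $\A$.

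\begin{lemma}\label{lem:identity}
With the last sum ranging over ordered pairs of distinct queues,
\[
 2\Reg(\MC)=\sum_i n_i\sum_{j:\,j\ne i}D_j(\bar p_i)
 +\sum_{\ell=2}^{K-1}\ \sum_{i\ne j}e_{j\ell}D_i(\lambda_\ell).
\]
\end{lemma}
\begin{proof}
Let $Q_{ij}=\sum_{a\in\R_i,\,b\in\R_j}\min(p_a,p_b)$. Every schedule has $X_{ij}\ge Q_{ij}$. If all queues are in non-decreasing order, merging them by size gives equality for all pairs. By~\eqref{eq:split}, we recover the regret computed in~\cite{DFL}, in the form
\begin{equation}\label{eq:regmc}
 \Reg(\MC)=\sum_{i<j}(Z_{ij}-Q_{ij}),
\end{equation}
where every term is nonnegative. By~\eqref{eq:D}, for $i\ne j$,
\[
 n_iD_j(\bar p_i)=Z_{ij}-n_i\sum_{b\in\R_j}\min(\bar p_i,p_b),
 \qquad
 \sum_{b\in\R_j}D_i(p_b)=n_i\sum_{b\in\R_j}\min(\bar p_i,p_b)-Q_{ij}.
\]
Thus $Z_{ij}-Q_{ij}=n_iD_j(\bar p_i)+\sum_\ell e_{j\ell}D_i(\lambda_\ell)$. Sum over ordered pairs and use $D_i(\lambda_1)=D_i(\lambda_K)=0$.
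\end{proof}

Next we decompose the regret of an arbitrary sequence. Define the \emph{pair regret}
\[
 \Delta_{ij}(r,\sigma)=X_{ij}(r,\sigma)-\min_{r'}X_{ij}(r',\sigma)\ge0.
\]
For an order $\sigma_i$, a threshold $\rho$ and $c\in\{0,\dots,n_i\}$, let
\[
 S_\rho(c)=\sum_{u\le c}(p_{\sigma_i[u]}-\rho),
 \qquad
 g(\sigma_i,\rho,c)=S_\rho(c)-\min_{0\le c'\le n_i}S_\rho(c')\ge0.
\]

\begin{lemma}\label{lem:pairs}
For chains with arbitrary nonnegative sizes and any sequence $r$:
\begin{enumerate}
\item[(a)] $\C^r_\sigma-\C^*_\sigma=\sum_{i<j}\Delta_{ij}(r,\sigma)$.
\item[(b)] If $\sigma_j$ is non-decreasing, then $\Delta_{ij}(r,\sigma)=\sum_{t=1}^{n_j}g(\sigma_i,p_{\sigma_j[t]},c_t)$, where $c_t$ is the number of slots of queue $i$ that $r$ runs before slot $(j,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Whenever \textsc{Chain-Opt} takes a prefix from chain $i$ or $j$, this prefix has smallest average among the prefixes of these two chains. Its schedule, restricted to the two chains, is therefore a run of \textsc{Chain-Opt} on them. So it minimizes all cross costs simultaneously, and (a) follows from~\eqref{eq:split}.

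(b) A job of size $\rho$ placed after exactly $c$ jobs of queue $i$ accounts for
\[
 \sum_{u\le c}p_{\sigma_i[u]}+\rho(n_i-c)=\rho n_i+S_\rho(c)
\]
in $X_{ij}$. Fix a minimizer $c(\rho)$ of $S_\rho$ for each $\rho$. For $\rho<\rho'$, adding the inequalities $S_\rho(c(\rho))\le S_\rho(c(\rho'))$ and $S_{\rho'}(c(\rho'))\le S_{\rho'}(c(\rho))$ gives $(\rho'-\rho)(c(\rho')-c(\rho))\ge0$. As $\sigma_j$ is non-decreasing, all its jobs can be placed at their minimizers without violating their order. This placement minimizes $X_{ij}$, which proves (b).
\end{proof}

The key lemma orders a queue at random so that no fixed place is good for a job of size $\rho$.

\begin{lemma}\label{lem:hard}
For each queue $i$ and each $\rho$, there is a distribution $\mu_{i,\rho}$ on the orders of $\R_i$ such that
\[
 \E_{\sigma_i\sim\mu_{i,\rho}}[g(\sigma_i,\rho,c)]\ge\tfrac12D_i(\rho)
 \qquad\text{for all }c\in\{0,\dots,n_i\}.
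\]
\end{lemma}
\begin{proof}
Write $m=n_i$ and $S=S_\rho$. Let $z_1\ge\dots\ge z_m$ be the numbers $p_a-\rho$ for $a\in\R_i$. Put $A=\sum_u z_u^+$ and $B=\sum_u(-z_u)^+$, so that $D_i(\rho)=\min(A,B)$. We prove the claim for arbitrary real numbers $z_u$.

Reversing a list and negating its entries replaces $S(c)$ by $S(m-c)-S(m)$. This exchanges $A$ with $B$, and replaces the value of $g$ at $c$ by its value at $m-c$. We may thus assume $A\le B$. We may also assume $A>0$, since $g\ge0$.

Let $T_t=z_1+\dots+z_t$. As $T_1>0\ge T_m$, there is a smallest $h\ge2$ with $T_h\le0$. Then $z_h<0$. Set
\[
 \theta=T_{h-1}/|z_h|\in(0,1],\qquad \tau=h-1+\theta,
\]
and note that $T_h=(1-\theta)z_h$. For $s=0,\dots,h-1$, consider the order
\[
 z_{h+1},\dots,z_m,\quad z_{s+1},\dots,z_h,\quad z_1,\dots,z_s.
\]
Give probability $\theta/\tau$ to $s=0$, and probability $1/\tau$ to each other value of $s$.

Every position has nonpositive expected value. Indeed, the first $m-h$ entries are at most $z_h<0$, and the $t$-th of the last $h$ entries has expectation
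\[
 \frac{T_h-(1-\theta)z_t}{\tau}=\frac{(1-\theta)(z_h-z_t)}{\tau}\le0.
\]
Hence $\E[S(c)]\ge\E[S(m)]$ for every $c$. In the order with index $s$, we have $S(m)-\min S\ge S(m)-S(m-s)=T_s$. Therefore
\[
 \E[g(\sigma_i,\rho,c)]\ge\E[S(m)-\min S]\ge\frac1\tau\sum_{s=1}^{h-1}T_s.
\]

Finally, interpolate $T_0=0,T_1,\dots,T_h$ linearly. On $[0,\tau]$ this function is concave, vanishes at both ends, and has maximum $A$. The area under it is thus at least $\tau A/2$. The same area equals $\sum_{s=1}^{h-2}T_s+\frac{1+\theta}{2}T_{h-1}$, which is at most $\sum_{s=1}^{h-1}T_s$. The expectation is therefore at least $A/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $F=\Reg(\A)$. We use two kinds of random inputs. Since $\A$ is non-adaptive, its sequence $r$ is independent of them. Conditioning on $r$ therefore fixes the numbers $c_t$ of Lemma~\ref{lem:pairs}(b) and lets us apply Lemma~\ref{lem:hard}.

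\emph{Thresholds $\bar p_i$.} Fix $i$. Draw each other queue $j$ from $\mu_{j,\bar p_i}$, and replace all sizes in queue $i$ by $\bar p_i$. For fixed $r$, the regret is a convex function of the sizes in the slots, being a linear function minus a minimum of linear functions. The constant vector in queue $i$ is the average of the size vectors of all its orders. Hence the expected regret of $\A$ on this modified input is at most $F$. Queue $i$ is now non-decreasing, so Lemmas~\ref{lem:pairs} and~\ref{lem:hard}, applied to the pairs containing $i$, give
\begin{equation}\label{eq:means}
 F\ge\frac12\,n_i\sum_{j:\,j\ne i}D_j(\bar p_i).
\end{equation}

\emph{Thresholds $\lambda_\ell$.} Fix $\ell$. Mark each queue independently with probability $1/2$. Draw each marked queue $i$ from $\mu_{i,\lambda_\ell}$, and put each unmarked queue in non-decreasing order. Given that $i$ is marked and $j$ is not, the expected pair regret is at least $e_{j\ell}D_i(\lambda_\ell)/2$, by keeping only the jobs of size $\lambda_\ell$ in Lemma~\ref{lem:pairs}(b). This event has probability $1/4$, and it is disjoint from the event with $i$ and $j$ exchanged. Thus
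\begin{equation}\label{eq:classes}
 F\ge\frac18\sum_{i\ne j}e_{j\ell}D_i(\lambda_\ell).
\end{equation}

Substituting \eqref{eq:means} and~\eqref{eq:classes} in Lemma~\ref{lem:identity} yields $2\Reg(\MC)\le2KF+8(K-2)F$.
\end{proof}

\subsection{Lower bound for \textsc{Min-Cost}}\label{sec:lower}

The linear dependence on $K$ is necessary, even against a single fixed sequence.

\begin{theorem}\label{th:lower}
For every $K\ge3$ and $\varepsilon>0$, there are an instance with $K$ classes and a sequence $r$ such that $\Reg(\MC)>(K-1-\varepsilon)\Reg(r)$.
\end{theorem}

The instance hides one long job in the queue of smallest average. \textsc{Min-Cost} lets it delay all other queues. The sequence $r$ inserts those queues at widely separated distances from the end of that queue, so that the long job causes substantial regret for at most one of them.

\begin{proof}
Let $N\ge2$ be an integer. For $1\le j\le K-1$, put $\rho_j=N^{-2j}$ and $m_j=N^{2j-1}$. The $K$ sizes are $0<\rho_{K-2}<\dots<\rho_1<1$, and the queues are as follows.
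\begin{itemize}
\item For $j\le K-2$, queue $\R_j$ has $N^2$ jobs of size $\rho_j$.
\item Queue $\R_{K-1}$ has one job of size $\rho_{K-2}$ and $N^2-1$ jobs of size $0$.
\item Queue $\R_K$ has one \emph{long} job of size $1$ and $N^{2K-2}$ jobs of size $0$.
\end{itemize}
For all $j<K$ we have $n_j=N^2$ and $\bar p_j=\rho_j>\bar p_K$. Thus $Z_{jK}=N^2$ and $Q_{jK}=N^2\rho_j\le1$, and \eqref{eq:regmc} gives
\[
 \Reg(\MC)\ge(K-1)(N^2-1).
\]

The sequence $r$ runs $\R_K$ and, for $j=K-1,\dots,1$, interrupts it to run all of $\R_j$ when exactly $m_j$ jobs of $\R_K$ remain. For $i<j<K$, queue $j$ runs before queue $i$, and none of its jobs is larger than a job of queue $i$. Hence $\Delta_{ij}=0$ in every scenario.

Fix a scenario, and let the long job be the $d$-th from the end of $\R_K$. Queue $j<K$ has total size $N^2\rho_j$ and precedes $m_j$ jobs of $\R_K$. It follows the long job exactly when $d>m_j$. So
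\[
 X_{jK}(r,\sigma)=N+N^2\,\mathbf 1[d>m_j].
\]
Suppose that $j\le K-2$ and $d>m_{j+1}$. In any schedule, a job of $\R_j$ either follows the long job, at cost $1$, or precedes the last $d$ jobs of $\R_K$, at cost $\rho_jd>1$. The minimum of $X_{jK}$ is then at least $N^2$. Setting $m_K=\infty$, we obtain for all $j<K$
\[
 \Delta_{jK}(r,\sigma)\le N+N^2\,\mathbf 1[m_j<d\le m_{j+1}].
\]
At most one of these indicators equals $1$. By Lemma~\ref{lem:pairs}(a), $\Reg(r)\le N^2+(K-1)N$. Taking $N$ large proves the theorem.
\end{proof}

\begin{remark}
Adding a constant to all sizes changes neither the regrets nor the order used by \textsc{Min-Cost}. Theorem~\ref{th:lower} therefore also holds with positive sizes.
\end{remark}

\subsection{An optimal randomized algorithm}\label{sec:lp}

Instead of mixing three sequences as \textsc{Rand-Half} does, we can optimize over all distributions, for any number of classes.

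\begin{theorem}\label{th:lp}
A randomized non-adaptive algorithm $\A^\circ$ of minimum regret is given by a linear program with $O(K^2\Pi)$ variables and constraints, where $\Pi=\prod_{k,\ell}(e_{k\ell}+1)$. For fixed $K$, it can be computed in time polynomial in $n$ and in the encoding length of the sizes.
\end{theorem}
\begin{proof}
For a nonnegative vector or matrix, let $|\cdot|$ denote the sum of its entries. Sequences are the monotone paths from $0$ to $(n_1,\dots,n_K)$ in the grid $\prod_k\{0,\dots,n_k\}$, which has at most $\Pi$ vertices. A distribution on sequences induces a unit flow $\varphi$, where $\varphi(q,k)$ is the probability of visiting vertex $q$ and selecting queue $k$ there. Conversely, every nonnegative unit flow is induced by the walk that selects outgoing arcs in proportion to their flow. The expected cost in scenario $\sigma$ is $\sum_{k,u}w_{k,u}\,p_{\sigma_k[u]}$, where
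\[
 w_{k,u}=\sum_{q:\,q_k=u-1}(n-|q|)\,\varphi(q,k).
\]

Now consider the acyclic graph on the $\Pi$ integer matrices $0\le M\le E$. Write $M_k$ for row $k$ of $M$, and $\mathbf e^{k\ell}$ for the matrix with a single $1$ at $(k,\ell)$. Whenever $M_{k\ell}<e_{k\ell}$, include an arc from $M$ to $M+\mathbf e^{k\ell}$ of length
\[
 L(M,k,\ell)=\lambda_\ell\bigl(w_{k,|M_k|+1}-(n-|M|)\bigr).
\]
A path from $0$ to $E$ specifies a sequence $r'$ and the sizes in all slots of a scenario $\sigma$, and every such pair arises. Its length is the expected cost of $\varphi$ in $\sigma$ minus $\C^{r'}_\sigma$. The maximum regret of $\varphi$ is thus the length of a longest path. This length is the minimum of $d(E)$ subject to
\[
 d(0)=0,\qquad d(M+\mathbf e^{k\ell})\ge d(M)+L(M,k,\ell)\quad\text{for every arc.}
\]
Since $L$ is linear in $\varphi$, minimizing $d(E)$ jointly over $d$ and the unit flows $\varphi$ is the required linear program.
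\end{proof}

\section{The Gain from Adaptivity}\label{sec:adaptive}

The two criteria behave very differently once adaptive competitors are allowed. No multiplicative guarantee survives for the regret, while the ratio for the expected cost stays below $3/2$.

\subsection{\textsc{Min-Max Regret} problem}

\begin{theorem}\label{th:zero}
For every $K\ge3$, there is an instance with four jobs on which \textsc{Min-Cost} has regret $2$, the best non-adaptive algorithm has regret $1$, and a deterministic adaptive algorithm has regret $0$. On this instance, no non-adaptive algorithm is optimal in its class for both \textsc{Min-Max} and \textsc{Min-Max Regret}.
\end{theorem}
\begin{proof}
Take $\lambda_\ell=\ell$. Let $\R_1$ have two jobs, of sizes $1$ and $3$, and let $\R_2$ have two jobs of size $2$. The other queues are empty. Suppose a sequence places $h\in\{0,1,2\}$ jobs of $\R_2$ between the two jobs of $\R_1$. Its cost is $19-h$ if $\R_1$ is ordered $(1,3)$, and $21+h$ if it is ordered $(3,1)$. The respective regrets are $2-h$ and $h$.

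\textsc{Min-Cost} has $h=0$. A non-adaptive algorithm has regret $\max(2-\E[h],\E[h])\ge1$, with equality exactly when $\E[h]=1$, as for the sequence $(1,2,1,2)$. Optimality for \textsc{Min-Max} instead requires $\E[h]=0$. An adaptive algorithm can run the first job of $\R_1$, then choose $h=2$ if its size was $1$ and $h=0$ otherwise. Its regret is $0$.
\end{proof}

\subsection{\textsc{Min-Expectation} problem}

\begin{theorem}\label{th:gap}
For every instance and every adaptive randomized algorithm $\A$,
\[
 \E[\C^{\MC}]\le\frac{3K}{2K+1}\,\E[\C^\A]
 \qquad\text{and}\qquad
 \E[\C^{\MC}]\le\frac{3K}{K+2}\,\E[\C^*].
\]
For every $K\ge2$ both constants are best possible, the first one even for deterministic $\A$.
\end{theorem}

\textsc{Min-Cost} has minimum expected cost among non-adaptive algorithms~\cite[Theorem~2]{DFL}. The first constant is therefore the exact adaptivity gap of the problem.

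To prove the upper bounds, we follow one job in each of two queues $i\ne j$. For $a\in\R_i$, let $\alpha_a$ be the fraction of $\R_j$ that runs after $a$. For $b\in\R_j$, let $\beta_b$ be the fraction of $\R_i$ that runs after $b$. Then
\begin{equation}\label{eq:alpha}
 X_{ij}=n_j\sum_{a\in\R_i}p_a\alpha_a+n_i\sum_{b\in\R_j}p_b\beta_b.
\end{equation}
The next lemma, which does not involve the sizes, says that $a$ and $b$ cannot both be kept late.

\begin{lemma}\label{lem:two}
Let the scenario be uniformly random, and fix $a\in\R_i$ and $b\in\R_j$. Every adaptive randomized algorithm satisfies $\E[\alpha_a+\beta_b]\ge2/3$. Every rule that chooses its sequence knowing the scenario satisfies $\E[\alpha_a+\beta_b]\ge1/3$.
\end{lemma}
\begin{proof}
Condition on the random choices of the algorithm and on the relative order, within each queue, of all jobs other than $a$ and $b$. The positions $U$ of $a$ and $V$ of $b$ remain independent and uniform in $\{1,\dots,n_i\}$ and $\{1,\dots,n_j\}$.

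Consider an adaptive algorithm, and call its run for $(U,V)=(n_i,n_j)$ the \emph{reference run}. In this run, let $y_u$ be the fraction of the slots of queue $j$ that come after slot $(i,u)$. Let $x_v$ be the fraction of the slots of queue $i$ that come after slot $(j,v)$.

For any $(U,V)$, the slots $(i,u)$ with $u<U$, the slots $(j,v)$ with $v<V$, and the slots of all other queues hold the same jobs as in the reference run. The algorithm therefore follows the reference run up to and including its first selection of one of the slots $(i,U)$ and $(j,V)$. Given $U=u$, the slot $(i,u)$ is selected first with probability $y_u$, and in that case $\alpha_a=y_u$. Together with the symmetric argument for $b$, this gives
\begin{equation}\label{eq:squares}
 \E[\alpha_a+\beta_b]\ge\frac1{n_i}\sum_{u=1}^{n_i}y_u^2+\frac1{n_j}\sum_{v=1}^{n_j}x_v^2.
\end{equation}
Along the reference run, let $x$ and $y$ be the fractions of queues $i$ and $j$ that remain, and consider the potential
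\[
 \Psi(x,y)=\frac{x^3+y^3}{3}-\frac{(x+y)(x-y)^2}{2}.
\]
Its derivatives satisfy
\[
 \partial_x\Psi=y^2-\tfrac12(x-y)^2\le y^2,
 \qquad
 \partial_y\Psi=x^2-\tfrac12(x-y)^2\le x^2.
\]
Running slot $(i,u)$ lowers $x$ by $1/n_i$ while $y=y_u$, so it lowers $\Psi$ by at most $y_u^2/n_i$. Likewise, running slot $(j,v)$ lowers $\Psi$ by at most $x_v^2/n_j$. The right side of~\eqref{eq:squares} is hence at least $\Psi(1,1)-\Psi(0,0)=2/3$.

For the second claim, if $a$ runs before $b$, then it also runs before all successors of $b$ in its queue, and symmetrically. So every schedule satisfies
\[
 \alpha_a+\beta_b\ge\min\Bigl\{\frac{n_i-U+1}{n_i},\ \frac{n_j-V+1}{n_j}\Bigr\}.
\]
The two fractions are independent, and each exceeds $t\in[0,1]$ with probability at least $1-t$. Their expected minimum is at least $\int_0^1(1-t)^2\,dt=1/3$.
\end{proof}

For tightness we use the instances of~\cite[Definition~1]{DFL}, in which each of the $K$ queues has one long job of size $1$ and $m-1$ jobs of size $0$. The policy analyzed there explores half a queue at a time. We explore all queues at the same rate instead.

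\begin{definition}[\textsc{Probe-and-Flush} policy]
Proceed in rounds. In each round, visit the nonempty queues by increasing index and run one job from each. Whenever this job is long, immediately run the rest of its queue.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
\emph{Upper bounds.} Let $\gamma=2/3$ for an adaptive algorithm and $\gamma=1/3$ for the $\sigma$-optimal sequence. By~\eqref{eq:alpha} and Lemma~\ref{lem:two},
\[
 \E[X_{ij}]\ge n_in_j\Bigl(\bar p_i\min_a\E[\alpha_a]+\bar p_j\min_b\E[\beta_b]\Bigr)\ge\gamma Z_{ij}.
\]
Put $I=\sum_k\E[I_k]$. By~\eqref{eq:split},
\begin{equation}\label{eq:three}
 \E[\C^{\MC}]=I+Z,\qquad \E[\C^\A]\ge I+\tfrac23Z,\qquad \E[\C^*]\ge I+\tfrac13Z.
\end{equation}
Since $\E[I_k]=\bar p_kn_k(n_k+1)/2$, we have
\[
 Z_{ij}\le n_in_j\sqrt{\bar p_i\bar p_j}\le\tfrac12(n_i^2\bar p_i+n_j^2\bar p_j)\le\E[I_i]+\E[I_j].
\]
There are at most $K$ queues, so $Z\le(K-1)I$. If $I=0$, all costs vanish. Otherwise $(I+Z)/(I+\gamma Z)$ increases with $Z$, and is at most $K/(1+\gamma(K-1))$. The two values of $\gamma$ give the two stated constants.

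\emph{Tightness.} On the instances above, $I=K(m+1)/2$ and $Z_{ij}=m$. Let $U_k$ be the position of the long job in queue $k$. For $i<j$,
\[
 \E[\min(U_i,U_j)]=\frac{(m+1)(2m+1)}{6m},
 \qquad
 \Pr(U_i\le U_j)=\frac{m+1}{2m}.
\]
Run \textsc{Probe-and-Flush}. If $U_i\le U_j$, the long job of queue $i$ delays $m-U_i+1$ jobs of queue $j$, and queue $i$ is finished before the other long job starts. If $U_i>U_j$, the cross cost is similarly $m-U_j$. Hence
\[
 \E[X_{ij}]=m-\E[\min(U_i,U_j)]+\Pr(U_i\le U_j)=\frac{2m}{3}+\frac1{3m}.
\]
Knowing the scenario, one can first run all jobs that precede the long job of their queue, and then run the remainders of the queues as blocks, by non-increasing number of jobs. This gives $X_{ij}=\min(m-U_i+1,m-U_j+1)$, whose expectation is $m/3+O(1)$.

In both cases $\E[X_{ij}]=\gamma m+O(1)$. As $m\to\infty$, the ratio of the expected cost of \textsc{Min-Cost} to that of the competitor tends to
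\[
 \frac{K/2+\binom K2}{K/2+\gamma\binom K2}=\frac{K}{1+\gamma(K-1)}.\qedhere
\]
\end{proof}

Theorem~\ref{th:zero} rules out a non-adaptive algorithm that is optimal for all three criteria, and by Theorem~\ref{th:lower} the regret ratio of \textsc{Min-Cost} grows with $K$. The algorithm of Theorem~\ref{th:lp} has three simultaneous guarantees that do not depend on $K$.

\begin{corollary}\label{cor:all}
The algorithm $\A^\circ$ has minimum regret among randomized non-adaptive algorithms. Against all adaptive randomized algorithms, it is within a factor $2$ for \textsc{Min-Max} and within a factor $5/2$ for \textsc{Min-Expectation}.
\end{corollary}
\begin{proof}
By~\eqref{eq:regmc}, $\Reg(\A^\circ)\le\Reg(\MC)\le Z$. Thus, for every algorithm $\A$ and scenario $\sigma$,
\[
 \E[\C^{\A^\circ}_\sigma]\le\C^*_\sigma+Z\le\E[\C^\A_\sigma]+Z.
\]
When all queues are non-increasing, each whole queue has smallest average among its prefixes. \textsc{Min-Cost} is then a run of \textsc{Chain-Opt}, as observed in~\cite{DFL}, and $\C^*_\sigma\ge Z$. Hence $Z\le\max_\sigma\E[\C^\A_\sigma]$, which gives the factor $2$. By~\eqref{eq:three}, $Z\le\frac32\E[\C^\A]$, which gives the factor $5/2$.
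\end{proof}

\section{Conclusions and Perspectives}

Ordering the predicted classes by average size is a good rule for the expected cost: its exact ratio against adaptive algorithms is $3K/(2K+1)$, and even knowing the scenario gains less than a factor $3$. Its optimality for the regret, however, is specific to binary classifiers. With more classes it can lose a factor $\Theta(K)$ against a fixed sequence, and an unbounded factor against an adaptive algorithm.

We have not determined the leading constant of the non-adaptive regret ratio, which lies between $1$ and $5$. It also remains open whether the minimum regret can be approximated within a constant in polynomial time when $K$ is part of the input, and how to compute an adaptive algorithm of minimum regret efficiently.

\begin{thebibliography}{9}
\bibitem{DFL} A.~Dugois, V.~Fagnon and G.~Lucarelli. Robust non-clairvoyant scheduling with classification models. arXiv:2610.01343, 2026.
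\bibitem{ABV} H.~Aissi, C.~Bazgan and D.~Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: a survey. \emph{European Journal of Operational Research} 197(2), 2009.
\bibitem{MJC} A.~Mastin, P.~Jaillet and S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. \emph{ISAAC}, 2015. arXiv:1401.7043.
\bibitem{HG} T.~Hamada and K.~D. Glazebrook. A Bayesian sequential single machine scheduling problem to minimize the expected weighted sum of flowtimes of jobs with exponential processing times. \emph{Operations Research} 41(5), 1993.
\bibitem{MRV} S.~Marb\'an, C.~Rutten and T.~Vredeveld. Learning in stochastic machine scheduling. \emph{WAOA}, 2011.
\bibitem{MPT} R.~Motwani, S.~Phillips and E.~Torng. Nonclairvoyant scheduling. \emph{Theoretical Computer Science} 130(1), 1994.
\bibitem{Yao} A.~C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. \emph{FOCS}, 1977.
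\bibitem{DM} A.~Dvoretzky and T.~Motzkin. A problem of arrangements. \emph{Duke Mathematical Journal} 14(2), 1947.
\bibitem{CMM} R.~W. Conway, W.~L. Maxwell and L.~W. Miller. \emph{Theory of Scheduling}. Addison-Wesley, 1967.
\end{thebibliography}

\end{document}
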